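# Branching Exponents of Systems of Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatial branching divides a box into convex subdomains until every constraint function is within ε of a convex underestimator on each of them. For a fixed system of quadratic functions, we show that the least number of subdomains has order $\varepsilon^{-\alpha}$ as $\varepsilon\to0$, and we determine all possible exponents α. They are the terms of one sequence $0,\frac12,\frac34,\frac56,\frac78,\frac{13}{14},\frac{15}{16},\dots$ converging to one, together with all rational numbers that are at least one. Every positive exponent occurs for constraints with one negative eigenvalue each. If the branching directions come from a finite set that does not depend on ε, as in variable and eigenvector branching, then the best exponent is a multiple of one half. It is at most $2\alpha$, and we construct systems showing that the factor two is sharp.

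## 1 Introduction

We study quadratically constrained problems over the box $\Omega=[-1,1]^n$,

$$\begin{aligned}&\min\ f(x,t)\\ &\text{s.t. } q_i(x)\le t_i,\quad i=1,\dots,m,\\ &\phantom{\text{s.t. }} x\in\Omega,\quad (x,t)\in S,\end{aligned}\tag{P}$$

where $f$ and $S$ are convex and each $q_i(x)$ is the sum of $x^TA_ix$, with $A_i$ symmetric, and an affine function.

Mahajan and Munson [2010] determine when one nonconvex quadratic constraint becomes convex after branching. If its matrix has exactly one negative eigenvalue and two further conditions hold, then a single branch along the corresponding eigenvector leaves two second-order cones. Otherwise, its feasible region is not a finite union of convex sets. The variable $t_i$ in (P) violates their second condition, so no finite amount of branching makes a nonconvex constraint $q_i(x)\le t_i$ convex. We ask how much branching makes all the constraints convex up to a tolerance.

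Call a closed convex set $K\subseteq\Omega$ *ε-accurate* if for every $i$ there is a convex function $g_i$ on $K$ with

$$q_i-\varepsilon\le g_i\le q_i\quad\text{on }K.$$

Let $N(\varepsilon)$ be the least number of ε-accurate sets that cover Ω. Any tree that reaches accuracy ε throughout Ω by linear disjunctions in $x$ has at least $N(\varepsilon)$ leaves, even if it uses the convex envelope of each $q_i$.

For one quadratic function with $k$ negative eigenvalues, a grid along the corresponding eigenvectors gives $O(\varepsilon^{-k/2})$ subdomains. This is the basis of the algorithms of Vavasis [1992] and Luo et al. [2019]. Dong and Luo [2018] and Beach et al. [2022] split quadratic functions into a convex part and concave squares, and they encode a subdivision of each square with few binary variables. Pottmann et al. [2000] and Atariah et al. [2018] study optimal cells for the piecewise linear approximation of one quadratic function, using the linear maps that preserve an indefinite form. We know of no earlier system of quadratic functions whose optimal exponent was shown not to be a multiple of one half.

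In this paper, we prove that $N(\varepsilon)$ has order $\varepsilon^{-\alpha}$ for a number α that we call the *branching exponent*. Our main result is that the set of all branching exponents is exactly

$$\{0\}\ \cup\ \Big\{1-\frac1{2^k-2},\ 1-\frac1{2^k}\ \Big|\ k=2,3,\dots\Big\}\ \cup\ \{\alpha\in\mathbb Q\mid\alpha\ge1\}.\tag{1}$$

The new values come from branching directions that turn as ε decreases. The smallest example is

$$q_0=-x_0^2,\qquad q_1=-2x_0x_1 .$$

Here we can write

$$q_1=\varepsilon^{-1/2}(x_0^2+\varepsilon x_1^2)-\varepsilon^{-1/2}(x_0+\sqrt\varepsilon\,x_1)^2 .$$

Confine $x_0+\sqrt\varepsilon\,x_1$ to an interval of length $\varepsilon^{3/4}$. The secant of the concave term then has error $\varepsilon/4$. On the same strip $x_0$ varies by $O(\sqrt\varepsilon)$, so the secant of $q_0$ has error $O(\varepsilon)$. Hence $O(\varepsilon^{-3/4})$ strips suffice. We show that this order is optimal and that every fixed finite set of directions needs order $\varepsilon^{-1}$.

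In Section 2 we express $N(\varepsilon)$ by a determinant. We find the exponents below one in Section 3 and the remaining ones in Section 4. In Section 5 we show that fixing the directions in advance can raise the count from order $\varepsilon^{-1-\delta}$ to order $\varepsilon^{-2}$ for arbitrarily small $\delta>0$, while suitable fixed directions never need more than $O(N(\varepsilon)^2)$ subdomains.

## 2 Subdomains and Determinants

We put $T=1/\varepsilon$ and write $|\cdot|$ for the Euclidean norm. The notation $u\lesssim v$ means that $u\le Cv$ for all large $T$, with $C$ independent of $T$. We write $u\asymp v$ when $u\lesssim v\lesssim u$.

We use the following standard facts [Bochnak et al., 1998; Basu et al., 2006]:

1. Sets and functions defined by first-order formulas over the reals are semialgebraic. A semialgebraic subset of ℝ that is unbounded above contains all large numbers.
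2. A semialgebraic family of nonempty sets has a semialgebraic selection.
3. For large $T$, a semialgebraic function of $T$ is a convergent series in decreasing rational powers of $T$ with a common denominator. We denote the leading exponent by $\deg$, with $\deg0=-\infty$.
4. Semialgebraic maps do not raise dimension. The dimension of the domain is at most that of the image plus the largest dimension of a fiber.

Define

$$D(T)=\min\big\{\sqrt{\det X}\ \big|\ X\succeq I,\ \ X+TA_i\succeq0,\ i=1,\dots,m\big\}.\tag{2}$$

The minimum is attained because $\det X\ge\|X\|$ when $X\succeq I$. Determinants play a similar role in the capacity of Gurvits [2004]. The upper bound below uses αBB underestimators [Androulakis et al., 1995] in rotated coordinates.

**Theorem 2.1.** *There is a rational number $\alpha\ge0$ such that $N(\varepsilon)\asymp D(T)\asymp T^{\alpha}$. This order is attained by a grid along $n$ directions, which may depend on ε.*

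*Proof.* The function $D$ is semialgebraic and at least one, so $D(T)\asymp T^\alpha$ for a rational $\alpha\ge0$.

Let $X=\sum_j\lambda_j\ell_j\ell_j^T$ be an eigenvalue decomposition of an optimal matrix. Divide the range of $\ell_j^Tx$ on Ω into $O(\sqrt{\lambda_j})$ intervals of length at most $2/\sqrt{n\lambda_j}$. On the cell given by intervals $[a_j,b_j]$, let

$$g_i(x)=q_i(x)+\varepsilon\sum_j\lambda_j(\ell_j^Tx-a_j)(\ell_j^Tx-b_j).$$

This function is convex because $A_i+\varepsilon X\succeq0$. Each term of the sum lies in $[-1/n,0]$. Thus every cell is ε-accurate, and $N(\varepsilon)\lesssim D(T)$.

Now let $K$ be ε-accurate with positive volume. Midpoint convexity of $g_i$ gives

$$v^TA_iv\ge-\varepsilon\qquad\text{whenever }x+v,\ x-v\in K.\tag{3}$$

By the theorem of John [1948], $K$ contains an ellipsoid $x+\{v\mid v^TXv\le1\}$ whose dilation by the factor $n$ about $x$ contains $K$. Inequality (3) gives $X+TA_i\succeq0$, and $K\subseteq\Omega$ gives $nX\succeq I$. Hence $nX$ is feasible in (2), and $\operatorname{vol}K\lesssim(\det X)^{-1/2}\lesssim1/D(T)$. Therefore $N(\varepsilon)\gtrsim D(T)$. □

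Let ρ be the least codimension of a subspace on which all the $A_i$ are positive semidefinite.

**Lemma 2.1.** *(a) We have $\rho/2\le\alpha\le\rho$. (b) If $m=1$ and $A_1$ has $k$ negative eigenvalues, then $\alpha=k/2$. (c) The exponent of the union of two systems in disjoint variables is the sum of their exponents.*

*Proof.* (a) Suppose $\rho\ge1$, and let $\lambda_1\ge\dots\ge\lambda_n\ge1$ be the eigenvalues of an optimal $X$. On the span of the eigenvectors for $\lambda_\rho,\dots,\lambda_n$, we have $v^TA_iv\ge-(\lambda_\rho/T)|v|^2$. These subspaces have codimension $\rho-1$. If $\lambda_\rho/T\to0$ along a sequence, a limit point of them would contradict the definition of ρ. Hence $\lambda_\rho\gtrsim T$ and $\alpha\ge\rho/2$.

For the upper bound, let Π be the orthogonal projector whose kernel is a subspace attaining ρ. Then

$$v^TA_iv\ge-C|\Pi v||v|\ge-|v|^2/T-C^2T|\Pi v|^2,$$

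so $X=I+C^2T^2\Pi$ is feasible.

(b) Here $\rho=k$. The matrix $I+TA_1^-$ is feasible, where $A_1^-\succeq0$ is the negative part of $A_1$.

(c) Block diagonal matrices show that $D$ is at most the product of the two optimal values. Conversely, let $X$ be feasible for the union. Its block $X_{22}$ is feasible for the second system. Minimizing over the second group of variables shows that the Schur complement of $X_{22}$ is feasible for the first. The product of their determinants is $\det X$. □

By part (c), we may add an unused variable and assume $n\ge2$.

When $A_i$ has exactly one negative eigenvalue, its constraint in (2) is certified by one vector. Let $P_i$ be the orthogonal projector onto $\ker A_i$, let $A_i^+$ be the pseudoinverse, and put

$$Q_i(r)=-r^TA_i^+r .$$

On the range of $A_i$, the form $Q_i$ is nondegenerate and has exactly one positive eigenvalue.

**Lemma 2.2.** *Let $A_i$ have exactly one negative eigenvalue, and let $X\succ0$. Then $X+TA_i\succeq0$ if and only if there is a vector $r$ with*

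$$P_ir=0,\qquad Q_i(r)\ge T,\qquad rr^T\preceq X .$$

*Proof.* Suppose $X+TA_i\succeq0$. Simultaneous diagonalization gives a basis $s_1,\dots,s_n$ with $X=\sum_js_js_j^T$ and $A_i=\sum_j\mu_js_js_j^T$, where $-1/T\le\mu_1<0$. Let $r=s_1$, and choose $z$ with $s_1^Tz=1$ and $s_j^Tz=0$ for $j>1$. Then $A_iz=\mu_1r$. Hence $P_ir=0$ and $Q_i(r)=-z^TA_iz/\mu_1^2=-1/\mu_1\ge T$.

For the converse, let $z=A_i^+r$. Then $A_iz=r$ and $z^TA_iz=-Q_i(r)<0$. Since there is only one negative eigenvalue, $A_i$ is positive semidefinite on $r^\perp$. Every $v$ has the form $v'-(r^Tv/Q_i(r))z$ with $v'\in r^\perp$, and so

$$v^TA_iv\ge-(r^Tv)^2/Q_i(r)\ge-v^TXv/T.\qquad\square$$

The condition $rr^T\preceq X$ says that $r$ lies in the ellipsoid $\{X^{1/2}h\mid|h|\le1\}$.

## 3 Exponents below One

We first show that when $\alpha<1$, one branching direction $y$ is enough.

**Lemma 3.1.** *Let every $A_i$ have exactly one negative eigenvalue, and let $\kappa\in(0,1]$ be rational. Then $\alpha\le1-\kappa/2$ if and only if there are vectors $y=y(T)$ with $|y|\asymp1$ and*

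$$Q_i(y)\gtrsim T^{\kappa-1}+T|P_iy|^2,\qquad i=1,\dots,m.\tag{4}$$

*Proof.* Given (4), put $R_i=\sqrt{T/Q_i(y)}$ and $r_i=R_i(y-P_iy)$. Then $P_ir_i=0$ and $Q_i(r_i)=T$. Moreover, $R_i^2\lesssim T^{2-\kappa}$ and $|R_iP_iy|\lesssim1$. By Lemma 2.2, $X=C(I+T^{2-\kappa}yy^T)$ is feasible for a large constant $C$. Thus $D(T)\lesssim T^{1-\kappa/2}$.

Now suppose $\alpha\le1-\kappa/2$. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of an optimal $X$, and let $y$ be a unit eigenvector for $\lambda_1$. Then

$$\lambda_2\le\sqrt{\lambda_1\lambda_2}\lesssim T^{1-\kappa/2}=o(T).$$

The vectors of Lemma 2.2 have the form $r_i=R_iy+w_i$ with $R_i^2\le\lambda_1$ and $|w_i|^2\le\lambda_2$. Since $Q_i(r_i)=R_i^2Q_i(y)+O(\sqrt{\lambda_1\lambda_2})$, we have $R_i^2Q_i(y)\ge T/2$ for large $T$. Since $P_ir_i=0$, we have $R_i^2|P_iy|^2\le\lambda_2$. With $T'=T/\lambda_2$, it follows that

$$Q_i(y)\ge\tfrac12T'|P_iy|^2,\qquad Q_i(y)\ge\frac T{2\lambda_1}\gtrsim\lambda_2T^{\kappa-1}\ge(T')^{\kappa-1}.$$

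So (4), with a fixed constant, has a unit solution at the parameter value $T'$, and $T'\to\infty$. The set of parameter values with this property is semialgebraic. It therefore contains all large numbers. □

### 3.1 Construction

For $k\ge1$, define the following functions of $x_0,\dots,x_k$:

$$q_0=-x_0^2,\qquad q_j=\sum_{i=1}^{j-1}x_i^2-2x_0x_j,\quad j=1,\dots,k.\tag{5}$$

Each has exactly one negative eigenvalue. They force a chain of squarings among the entries of $y$. Such chains are familiar from Khachiyan's example of a convex system with very large solutions [see Pataki and Touzov, 2024] and from error bounds for convex quadratic inequalities [Wang and Pang, 1994].

**Theorem 3.1.** *The system $q_0,\dots,q_k$ in (5) has exponent $1-1/2^{k+1}$. The system $q_1,\dots,q_k$ has exponent $1-1/(2^{k+1}-2)$.*

*Proof.* Each matrix equals its pseudoinverse, so $Q_j=-q_j$. Also $|P_jy|^2=\sum_{i>j}y_i^2$. The exponents are rational and at least $\frac12$. By Lemma 3.1, it suffices to show that the largest κ for which (4) is solvable is $2^{-k}$ for the first system and $1/(2^k-1)$ for the second.

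Let $y$ be a unit solution of (4), and put $v_j=T|y_j|$. Since $Q_j(y)\le2|y_j|$ for $j\ge1$,

$$v_k\gtrsim T^\kappa,\qquad v_j\gtrsim v_{j+1}^2\quad(1\le j<k).$$

Hence $v_1^2\gtrsim v_k^{2^k}$. In the first system, the condition for $q_0$ gives $v_1^2\lesssim T$, so $2^k\kappa\le1$. In the second system we have $y_1^2\le2|y_k|$, which is trivial for $k=1$ and follows from $Q_k(y)>0$ for $k>1$. Thus $v_1^2\lesssim Tv_k$, and $(2^k-1)\kappa\le1$.

Conversely, suppose $(2^k-1)\kappa\le1$. Let $y_0=1$ and $y_j=k^{-1}T^{2^{k-j}\kappa-1}$ for $j\ge1$. Then $1\ge y_1\ge\dots\ge y_k$ and $y_1^2\le y_k/k$. For $j\ge1$ we obtain

$$Q_j(y)\ge y_j\gtrsim T^{\kappa-1}+T|P_jy|^2 .$$

If $2^k\kappa\le1$, then also $Ty_1^2\le1$, so the condition for $q_0$ holds. □

**Example 1:** The first system with $k=1$ is the example of the introduction and has exponent $\frac34$. The second system with $k=2$ gives the constraints

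$$-2x_0x_1\le t_1,\qquad x_1^2-2x_0x_2\le t_2 .$$

Each has exponent $\frac12$ alone, and together they have exponent $\frac56$. ■

### 3.2 Necessary Conditions

We now show that no other positive exponent lies below one, whatever the numbers of variables and constraints. We expand an optimal direction in powers of $T$. Unless α has one of the listed values, a small change of these powers gives a better direction.

**Theorem 3.2.** *If a system of quadratic functions has exponent $0<\alpha<1$, then $\alpha=1-1/2^k$ or $\alpha=1-1/(2^k-2)$ for an integer $k\ge2$.*

*Proof.* Lemma 2.1 gives $\rho=1$ and $\alpha\ge\frac12$. Positive semidefinite matrices impose no condition in (2), so we discard them. Each remaining matrix has exactly one negative eigenvalue. The value $\frac12$ is on the list, so we assume that $\kappa=2-2\alpha$ lies in $(0,1)$.

*(i) Linearization.* Choose unit solutions $y(T)$ of (4) semialgebraically. They converge to a unit vector $e$. After rescaling, $y=e+u$ with $u\perp e$ and $u\to0$. Condition (4) gives $P_ie=0$ and $Q_i(e)\ge0$. Let

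$$I_+=\{i\mid Q_i(e)>0\},\qquad I_0=\{i\mid Q_i(e)=0\}.$$

For $i\in I_0$, write $Q_i(e+u)=f_i(u)+Q_i(u)$, where $f_i$ is linear. On the range of $A_i$, the form $Q_i$ is nondegenerate with one positive eigenvalue, and $e$ is a null vector. So on $\ker f_i\cap\ker P_i$ this form is negative semidefinite and vanishes only on multiples of $e$. Consequently, there are $c,C>0$ with

$$Q_i(u)\le-c|u|^2+C\big(f_i(u)^2+|P_iu|^2\big)\qquad\text{for all }u\perp e .$$

Combining this inequality with (4), we get

$$f_i(u)\big(1+Cf_i(u)\big)\gtrsim T^{\kappa-1}+|u|^2+T|P_iu|^2 .$$

The factor $1+Cf_i(u)$ tends to one. Therefore $v=Tu$ satisfies $v\perp e$, $|v|=o(T)$, and

$$f_i(v)\gtrsim T^\kappa+|v|^2/T+|P_iv|^2\quad(i\in I_0),\qquad |P_iv|^2\lesssim T\quad(i\in I_+).\tag{6}$$

*(ii) Maximality of κ.* Suppose that some $v\perp e$ with $|v|=o(T)$ satisfies (6) with a rational $\kappa'\in(0,1)$ in place of κ. Put $y=e+\tau v/T$ for a small constant $\tau>0$. For $i\in I_+$, the value $Q_i(y)$ has a positive limit and $T|P_iy|^2\lesssim1$. For $i\in I_0$,

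$$Q_i(y)=\frac{\tau f_i(v)}T+\frac{\tau^2Q_i(v)}{T^2}\ge\frac{\tau f_i(v)}{2T}.$$

Hence (4) holds with $\kappa'$, and Lemma 3.1 gives $\kappa'\le\kappa$.

In particular, $I_0$ is not empty, since otherwise $v=0$ would serve for every $\kappa'$. For the vector $v$ of step (i), maximality also gives $\min_{i\in I_0}\deg f_i(v)=\kappa$. By (6), we then have $2\deg v-1\le\kappa$.

*(iii) Perturbation.* Delete from the series for $v$ all terms with exponent below κ. This leaves a finite sum. It does not change the leading term of any $f_i(v)$ or raise the degree of any $P_iv$. Thus each $f_i(v)$, $i\in I_0$, has a positive leading coefficient, and

$$\begin{aligned}&\deg f_i(v)\ge\kappa,\qquad\deg f_i(v)\ge2\deg P_iv&&(i\in I_0),\\ &\deg P_iv\le\tfrac12&&(i\in I_+),\\ &\deg v\le\tfrac12(1+\kappa).\end{aligned}\tag{7}$$

Conversely, for any $\kappa<1$, these conditions imply (6) and $|v|=o(T)$.

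Let $G=\{2^j\kappa\mid j\in\mathbb Z\}$, and suppose that $G$ contains neither $\frac12$ nor $\frac12(1+\kappa)$. For a small rational $\eta>0$, multiply by $1+\eta$ both κ and every exponent of $v$ that belongs to $G$. Keep the other exponents and all coefficient vectors.

The order of the exponents is unchanged, so the same terms lead in $v$, $f_i(v)$, and $P_iv$. Strict inequalities in (7) remain true. In an equality from the first line, either both sides are multiplied by $1+\eta$ or neither is. In an equality from the other two lines, the left side is not in $G$ and does not change, while the right side does not decrease. So (7) holds with $(1+\eta)\kappa$, contrary to step (ii).

Therefore $2^j\kappa=\frac12$ or $2^j\kappa=\frac12(1+\kappa)$ for some $j$, and $j\ge0$ because $\kappa<1$. Solving for $\alpha=1-\kappa/2$ gives the two stated values with $k=j+2$. □

## 4 Exponents above One

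With two branching directions, rationality is the only restriction. Our construction combines two classical ideas. Four subspaces can encode a linear map [Gelfand and Ponomarev, 1972], and a perturbation of size δ can move the eigenvalue of a Jordan block of order $d$ by $\delta^{1/d}$ [Wilkinson, 1965].

Fix integers $a,d$ with $2\le a\le2d/3$, and number the coordinates of $\mathbb R^d$ from $0$ to $d-1$. Let $J$ be the shift $Jp=(p_1,\dots,p_{d-1},0)$. Define

$$Q(p)=p_0\Big(p_a+\sum_{1\le j<d/2}p_{2j}\Big)-\sum_{j=1}^{d-1}p_j^2 .$$

Completing squares gives $Q(p)=|b|^2p_0^2-|(p_1,\dots,p_{d-1})-p_0b|^2$ for a vector $b\ne0$. Hence $Q$ is nondegenerate with one positive eigenvalue, and $Q(p)>0$ implies $|p_0|\gtrsim|p|$. On the curve $\pi(\gamma)=(1,\gamma,\dots,\gamma^{d-1})$ we have

$$Q(\pi(\gamma))=\gamma^a-\sum_{d/2\le j<d}\gamma^{2j},\qquad|J\pi(\gamma)-\gamma\pi(\gamma)|=|\gamma|^d.\tag{8}$$

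Let $q$ be the quadratic form whose matrix is the negative of the inverse of the matrix of $Q$. For a polynomial $\varphi\in\mathbb Q[s]$, define

$$q_\varphi(x,x')=q\big(x+\varphi(J)^Tx'\big),\qquad(x,x')\in\mathbb R^d\times\mathbb R^d .$$

This form has rational coefficients and exactly one negative eigenvalue. The range of its matrix is

$$V_\varphi=\{(p,\varphi(J)p)\mid p\in\mathbb R^d\},$$

and the associated form of Lemma 2.2 is $Q_\varphi(p,\varphi(J)p)=Q(p)$.

**Theorem 4.1.** *Let $2\le a\le2d/3$, and let Φ be a finite set of polynomials containing $0$, $1$, $-1$, and $s$. The system $q_\varphi$, $\varphi\in\Phi$, has exponent $2d/(2d-a)$.*

*Proof.* For the upper bound, let $\gamma=T^{-1/(2d-a)}$ and $p=2\gamma^{-d}\pi(\gamma)$. By (8), $Q(p)\ge T$ for large $T$ and $|Jp-\gamma p|=2$. Hence

$$(p,\varphi(J)p)=(p,0)+\varphi(\gamma)(0,p)+O(1).$$

By Lemma 2.2, the matrix $X=C\big(I+(p,0)(p,0)^T+(0,p)(0,p)^T\big)$ is feasible for a large constant $C$. Thus $D(T)\lesssim|p|^2\lesssim T^{2d/(2d-a)}$.

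For the lower bound, let $X$ be optimal, and consider only $\varphi\in\{0,1,-1,s\}$. Write the vectors of Lemma 2.2 as $R_\varphi u_\varphi$, where

$$u_\varphi=(p^\varphi,\varphi(J)p^\varphi),\qquad|p^\varphi|=1,\qquad R_\varphi>0,\qquad R_\varphi^2Q(p^\varphi)\ge T .$$

Let $R$ be the least of the four numbers $R_\varphi$. Every $Ru_\varphi$ lies in $\{X^{1/2}h\mid|h|\le1\}$. Since $X\succeq I$, any two or three vectors of this ellipsoid span a parallelotope of area or volume at most $\sqrt{\det X}$.

The vectors $u_0=(p^0,0)$ and $u_1=(p^1,p^1)$ span a parallelogram of area at least one. Let $\delta=O(1)$ be the larger of the distances of $u_{-1}$ and $u_s$ from their plane. Then

$$D(T)\ge R^2,\qquad D(T)\ge R^3\delta.\tag{9}$$

We next bound $Q(p^\varphi)$ in terms of δ. There are bounded $\mu,\nu$ with $u_{-1}=\mu u_0+\nu u_1+O(\delta)$. Comparing blocks gives

$$p^{-1}=-\nu p^1+O(\delta),\qquad 2p^{-1}=\mu p^0+O(\delta).$$

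So the unit vectors $p^0,p^1,p^{-1}$ agree up to sign and $O(\delta)$. Likewise, there are bounded $\mu',\nu'$ with

$$p^s=\mu'p^0+\nu'p^1+O(\delta),\qquad Jp^s=\nu'p^1+O(\delta).$$

Thus all four vectors $p^\varphi$ agree up to sign and $O(\delta)$. Each of them, say $p$, satisfies $Jp=\gamma p+O(\delta)$ for a bounded γ.

Reading this equation one coordinate at a time gives $p=p_0\pi(\gamma)+O(\delta)$ and $p_0\gamma^d=O(\delta)$. Since $Q(p)>0$, we have $|p_0|\gtrsim1$, and so $|\gamma|^d\lesssim\delta$. Put $\sigma=a/d\le\frac23$. By (8),

$$Q(p)\lesssim|\gamma|^a+\delta\lesssim\delta^\sigma .$$

We apply this estimate to the φ with $R_\varphi=R$ and use (9):

$$T\lesssim R^2\delta^\sigma=(R^2)^{1-3\sigma/2}(R^3\delta)^\sigma\le D(T)^{1-\sigma/2}.$$

Hence $\alpha\ge2/(2-\sigma)=2d/(2d-a)$. □

**Corollary 4.1.** *The branching exponents of finite systems of real quadratic functions are exactly the numbers in (1). Every positive one is attained by a system with rational coefficients in which each matrix has exactly one negative eigenvalue.*

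*Proof.* Theorems 2.1 and 3.2 show that every exponent belongs to (1). Convex functions give zero, and Theorem 3.1 gives the other values below one. The system $-x_1^2,\,-x_2^2$ gives one. As $a/d$ ranges over the rationals in $(0,\frac23]$, Theorem 4.1 gives every rational in $(1,\frac32]$, using four constraints. Finally, adding a function $-z^2$ of a new variable $z$ raises the exponent by $\frac12$, by Lemma 2.1. □

## 5 Fixed Branching Directions

Variable branching and eigenvector branching select their directions without regard to the tolerance. To cover all rules of this kind, let $L\subset\mathbb R^n$ be any finite set containing the coordinate vectors. It may depend on the system, but not on ε. An *$L$-cell* is a subset of Ω of the form

$$\{x\mid a_\ell\le\ell^Tx\le b_\ell,\ \ell\in L\}.$$

Let $N_L(\varepsilon)$ be the least number of ε-accurate $L$-cells that cover Ω. The breakpoints and the order of branching are unrestricted.

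### 5.1 Attainable Exponents

For a basis $B=(\ell_1,\dots,\ell_n)$, define

$$D_B(T)=\min\Big\{\sqrt{\lambda_1\cdots\lambda_n}\ \Big|\ \lambda_j\ge1,\ \ \sum_j\lambda_j\ell_j\ell_j^T+TA_i\succeq0,\ i=1,\dots,m\Big\}.$$

**Lemma 5.1.** *If $B\subseteq L$, then $N_L(\varepsilon)\lesssim D_B(T)$. For every $L$, there are finitely many bases $B$ such that $N_L(\varepsilon)\gtrsim\min_BD_B(T)$.*

*Proof.* The grid in the proof of Theorem 2.1 gives the first claim.

Let $K$ be an ε-accurate $L$-cell of positive volume, and let $K'=\frac12(K-K)$. By (3), $v^TA_iv\ge-\varepsilon$ on $K'$. Each edge of $K$ is orthogonal to $n-1$ independent vectors of $L$, and each facet of $K'$ is parallel to $n-1$ independent edges of $K$. So there is a finite set $L'$ of unit vectors, depending only on $L$, such that

$$K'=\{v\mid|\ell^Tv|\le h_\ell,\ \ell\in L'\},\qquad0<h_\ell\le\sqrt n .$$

Choose a basis $B\subseteq L'$ that maximizes the absolute determinant of the vectors $\ell_j/h_{\ell_j}$. By Cramer's rule, every $\ell/h_\ell$ is a combination of these vectors with coefficients in $[-1,1]$. Put $\lambda_j=n/h_{\ell_j}^2\ge1$. Then $K'$ contains the ellipsoid $\sum_j\lambda_j(\ell_j^Tv)^2\le1$, so λ is feasible for $D_B(T)$. Hence

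$$\operatorname{vol}K\le2^n\operatorname{vol}K'\lesssim\prod_jh_{\ell_j}\lesssim1/D_B(T).\qquad\square$$

The next proof uses threshold rounding, as in the usual proof that fractional vertex covers are half-integral, a result found in Nemhauser and Trotter [1974].

**Theorem 5.1.** *For every system of quadratic functions, there is a number $\alpha_{\rm fix}$ such that $N_L(\varepsilon)\gtrsim\varepsilon^{-\alpha_{\rm fix}}$ for every finite $L$ and $N_L(\varepsilon)\asymp\varepsilon^{-\alpha_{\rm fix}}$ for some finite $L$. Moreover, $2\alpha_{\rm fix}$ is an integer, and*

$$\alpha\le\alpha_{\rm fix}\le\rho\le2\alpha .$$

*Proof.* We show that $\beta=\deg D_B$ is a multiple of $\frac12$ for every basis $B$. Use coordinates in which $B$ is the standard basis. Choose optimal values $\lambda_j(T)$ semialgebraically, so that $\lambda_j\asymp T^{1+\omega_j}$ with $\omega_j\ge-1$. Then $2\beta=\sum_j(1+\omega_j)$. For $\tau\in(0,1)$, let

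$$U=\{j\mid\omega_j\le-\tau\},\qquad M=\{j\mid|\omega_j|<\tau\},\qquad H=\{j\mid\omega_j\ge\tau\}.$$

Let $A$ be any of the matrices. We know that $A+\operatorname{diag}(\lambda)/T\succeq0$. Letting $T\to\infty$ gives $A_{UU}\succeq0$. For $z\in\ker A_{UU}$ and $j\in M$, the Cauchy–Schwarz inequality gives

$$(A_{jU}z)^2\le\Big(A_{jj}+\frac{\lambda_j}T\Big)\sum_{l\in U}\frac{\lambda_l}Tz_l^2\lesssim T^{\max(\omega_j,0)-\tau}\to0 .$$

So $A_{MU}$ vanishes on $\ker A_{UU}$. Completing the square in $v_U$, we obtain a constant $C$ with

$$v^TAv\ge-C|v_M|^2-C|v_H||v|\ge-C|v_M|^2-C^2T|v_H|^2-|v|^2/T$$

for all $v$. Hence the weights $1$ on $U$, $1+CT$ on $M$, and $1+C^2T^2$ on $H$ are feasible. This proves $2\beta\le|M|+2|H|$ for every τ.

The average of the right side over $\tau\in(0,1)$ is $\sum_j(1+\min(\omega_j,1))\le2\beta$. Equality therefore holds for some τ, and $2\beta$ is an integer.

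Let $\alpha_{\rm fix}$ be the least value of β over all bases. Lemma 5.1 gives the claims about $N_L$. We have $\alpha\le\alpha_{\rm fix}$ because $N\le N_L$. The matrix $I+C^2T^2\Pi$ in the proof of Lemma 2.1 is diagonal in a fixed basis, so $\alpha_{\rm fix}\le\rho\le2\alpha$. □

Thus, whenever $2\alpha$ is not an integer, every fixed finite set of directions loses a power of $1/\varepsilon$.

### 5.2 Construction

We now add constraints to the system of Theorem 4.1 so that $\alpha_{\rm fix}$ becomes two while α stays the same. Say that a subspace $W\subseteq\mathbb R^{2d}$ *serves* φ if it contains a vector $(p,\varphi(J)p)$ with $Q(p)>0$.

**Lemma 5.2.** *There are $k=6d+2$ rational polynomials of degree at most two, with distinct constant terms, such that every three-dimensional subspace fails to serve at least two of them.*

*Proof.* Since $a\ge2$, we have $Q(p)=-p_1^2$ on $\ker J^2$. So $Q(p)>0$ implies $J^2p\ne0$. Because $J$ is nilpotent, $p$, $Jp$, and $J^2p$ are then independent. Hence the line through $(p,\varphi(J)p)$ determines φ among polynomials of degree at most two.

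It follows that the polynomials served by a three-dimensional $W$ form a semialgebraic subset of $\mathbb R^3$ of dimension at most two. Three vectors spanning $W$ have $6d$ coordinates. So the $k$-tuples for which some $W$ serves at least $k-1$ members form a semialgebraic set of dimension at most

$$6d+2(k-1)+3<3k .$$

This set is nowhere dense in $\mathbb R^{3k}$. Its complement contains a rational tuple with distinct constant terms. □

**Theorem 5.2.** *For every rational $\alpha\in(1,\frac32)$, there is a system of rational quadratic forms, each with exactly one negative eigenvalue, that has exponent α and $\alpha_{\rm fix}=2$.*

*Proof.* Choose $a\ge2$ and $d$ with $\alpha=2d/(2d-a)$. Let Φ consist of $0,1,-1,s$ and the polynomials of Lemma 5.2. By Theorem 4.1, the exponent is α. Since ρ is an integer and $\rho\le2\alpha<3$, we have $\alpha_{\rm fix}\le2$.

Fix a basis $B$, and let λ be feasible for $D_B(T)$. Number the basis so that $\lambda_1\ge\lambda_2\ge\cdots$. There are finitely many numberings, so the constants below are uniform. Let $W_j$ be the span of $\ell_1,\dots,\ell_j$.

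Two of the polynomials of Lemma 5.2, say φ and ψ, are not served by $W_3$. Their constant terms differ, so $\varphi(J)-\psi(J)$ is invertible and $V_\varphi\cap V_\psi=\{0\}$. We may therefore assume $V_\varphi\cap W_1=\{0\}$.

By Lemma 2.2, there is $r\in V_\varphi$ with $Q_\varphi(r)\ge T$ and $r=\sum_jh_j\sqrt{\lambda_j}\,\ell_j$, where $|h|\le1$. The distances to $W_j$ and to $V_\varphi\cap W_j$ are two norms on the quotient $V_\varphi/(V_\varphi\cap W_j)$. Hence

$$\operatorname{dist}(r,V_\varphi\cap W_j)\lesssim\operatorname{dist}(r,W_j)\lesssim\sqrt{\lambda_{j+1}} .$$

Taking $j=1$ gives $|r|\lesssim\sqrt{\lambda_2}$. Taking $j=3$ shows that $r$ is within $O(\sqrt{\lambda_4})$ of a vector on which $Q_\varphi$ is nonpositive. Therefore $T\le Q_\varphi(r)\lesssim\sqrt{\lambda_2\lambda_4}$, and

$$\sqrt{\lambda_1\lambda_2\lambda_3\lambda_4}\ge\lambda_2\lambda_4\gtrsim T^2 .$$

So $D_B(T)\gtrsim T^2$ for every basis $B$. □

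**Corollary 5.1.** *The supremum of $\alpha_{\rm fix}/\alpha$ over systems with $\alpha>0$ is two. The same holds for systems in which each matrix has exactly one negative eigenvalue.*

*Proof.* Theorem 5.1 gives the upper bound. For the lower bound, let $\alpha\to1$ in Theorem 5.2. □

## 6 Conclusions

For one quadratic constraint, branching along eigenvectors has the optimal exponent, which is half the number of negative eigenvalues. Neither fact extends to systems, even when each constraint has a single negative eigenvalue. The optimal exponents form the set (1). Those that are not multiples of one half require directions that depend on the tolerance. Compared with the best fixed directions, such directions can reduce the number of subdomains almost to its square root, and no further.

These results concern a fixed system as $\varepsilon\to0$, and the constants may be large. They count the subdomains needed for accuracy on the whole box. A solver that prunes with a particular objective may visit fewer nodes.

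We have considered only convex subdomains in the space of $x$. Branching on the variables $t$, or covering the feasible region by arbitrary convex sets in the space of $(x,t)$, allows more general pieces. We do not know whether these can lower the exponent. We also do not know the complexity of computing α from the matrices $A_i$.
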